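# A 28/9-Approximation Algorithm for Capacitated Vehicle Routing with Pickups and Deliveries

Claude

*Autonomous unpublished manuscript*

**Abstract**

In $k$-delivery TSP, a vehicle of capacity $k$ has to move $n$ identical objects (pegs) to $n$ destinations (slots) in a metric space, along a shortest closed route with a freely chosen start. Charikar, Khuller and Raghavachari gave a 5-approximation algorithm, and He and Zhang recently lowered the ratio to $13/4$. We give a deterministic polynomial-time algorithm whose ratio is less than $28/9\approx 3.111$ for every $k$.

The route never unloads a peg at an intermediate location, and the guarantee holds against optimal routes that may do so. The algorithm rounds a linear program to a spanning tree whose edges also carry part of the flow of pegs. The rounding error is controlled by an inequality on effective resistances.

**Keywords:** Pickup and delivery, Approximation algorithms, Random spanning trees, Effective resistance.

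**AMS Classification:** 90B06, 90C27, 68W25, 05C85.

## 1. Introduction

A vehicle that redistributes a single commodity, such as a truck that rebalances rental bicycles, has two reasons to travel. It has to reach every location, and it has to haul the commodity in loads of bounded size. Each reason gives a lower bound on the length of the route, and the best previous algorithms pay for the two bounds separately. This paper shows how to make the same edges serve both purposes.

**$k$-Delivery Traveling Salesman Problem:** The input lists the locations of $n$ identical pegs and $n$ slots, the distances between them, and a capacity $k$. The distances are rational and symmetric, and they obey the triangle inequality. A *tour* is a closed route that visits all the given locations and brings one peg to every slot, with at most $k$ pegs on board at any time. We seek a shortest tour. The problem contains the metric traveling salesman problem (TSP).

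Chalasani, Motwani and Rao [7] obtained the first constant ratio, 9.5, and a ratio of 2 for $k=1$. Anily and Bramel [1] obtained $7-3/k$. Charikar, Khuller and Raghavachari [8] cut a single TSP tour into pieces according to the running excess of pegs over slots, and reached 5 for even $k$ and $31/6$ for odd $k$. The best previous ratio for general $k$ is $13/4$, due to He and Zhang [12]. They reduce the excess modulo $k$, match the points at which it wraps around, and traverse the TSP tour once and the matching twice.

**Our Results:** Let
$$\alpha_k=\frac{28}{9}-\frac{3}{2k}+\frac{3}{4k^2}.$$
This is less than $28/9$ for every $k$, and less than 3 for $k\le 12$.

- We give a deterministic polynomial-time $\alpha_k$-approximation algorithm for $k$-delivery TSP, where $k$ is part of the input.
- For $k\le n$, which is no loss of generality, the tour is within a factor $\alpha_k$ of a linear program with cut and flow constraints. This bounds the integrality gap of that program.

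**Significance of our work:** The ratio $13/4$ is the sum of $3/2$ for the TSP tour, $3/4$ for moving pegs along it to the matched points, and 1 for transportation. The TSP tour is chosen with no regard to where the pegs must go. However, a small flow $g$ on an edge of that tour costs only $g^2/2$ per unit length, while elsewhere it costs $|g|$. We therefore build the tour from edges on which the linear program sends flow.

The difficulty is that this flow may be spread thinly over many edges, of which a tour uses few. Concentrating it on the chosen edges violates conservation, and edges of very different lengths take part in the repair. We bound the cost of the repair by means of Lemma 3.2, an inequality on electrical networks that we have not seen stated elsewhere.

**Note:** As in [8, 12], the vehicle starts empty at a location of its choice. For very small $k$ other algorithms can be better, as the ratio 2 for $k=1$ shows. We claim no improvement for points in the plane, where nearly optimal TSP tours are available.

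**Preemptive Tours:** A tour is *preemptive* if it may store pegs on the way and collect them later. We allow storage at any point of the metric space. Our tours are non-preemptive, and we compare them with the best preemptive tour. Preemption saves at most a factor of 4 by [8], and at most a factor of 2 by [12].

**Related Work:** When all pegs lie at one depot, the problem is unit-demand capacitated vehicle routing; see Haimovich and Rinnooy Kan [11] and Blauth, Traub and Vygen [5]. On trees, Bhattacharya and Hu [4] give a $5/3$-approximation. Our linear program is essentially the flow relaxation of Hernández-Pérez and Salazar-González [13], without degree constraints.

Rounding by a weighted random spanning tree with controlled marginals comes from Asadpour *et al* [2], and it underlies the TSP algorithm of Karlin, Klein and Oveis Gharan [14]. The property we need from the tree resembles thinness, for which a construction with a universal constant was recently announced [17]. We do not use that result. We need to handle only one flow, but with a small explicit constant and no loss in the expected length of the tree.

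**Outline of the paper:** Section 2 describes the algorithm, proves that its output is feasible, and recovers the ratio $13/4$. Section 3 analyzes the choice of the tree and proves the ratio $\alpha_k$.

**Notation:** The lengths of optimal non-preemptive and preemptive tours are $C_k$ and $C'_k$. The load never exceeds $n$ and $\alpha_k$ increases with $k$, so we assume $k\le n$.

Let $V$ be the set of distinct locations (*sites*) of pegs and slots. We assume $N=|V|\ge2$, since otherwise no travel is needed. Let $b(v)$ be the number of pegs minus the number of slots at $v$. Let $E$ be the set of all pairs of sites, let $\ell_e>0$ be the length of $e\in E$, and let $\delta(S)$ be the set of edges leaving $S$.

Fix an orientation $(u,v)$ of each edge $e$ and put $\chi_e=\mathbf 1_u-\mathbf 1_v$. A *flow* is any vector $f\in\mathbb R^E$. We write
$$\partial f=\sum_e f_e\chi_e,\qquad \|f\|=\sum_e\ell_e|f_e|,\qquad d=\frac{2b}{k},\qquad \kappa=1+\frac12\Bigl(1-\frac1k\Bigr)^2 .$$

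## 2. An approximation algorithm for $k$-delivery TSP

Let $\Lambda$ be the optimal value of the linear program
$$
\begin{aligned}
\text{minimize}\quad &\sum_e \ell_e x_e\\
\text{subject to}\quad & x(\delta(S))\ge 2 &&(\emptyset\ne S\subsetneq V),\\
&\partial f=d,\\
&|f_e|\le x_e &&(e\in E).
\end{aligned}\tag{1}
$$
Our results are the following.

**Theorem 2.1:** *There is a deterministic polynomial-time algorithm that, given any instance of $k$-delivery TSP, finds a non-preemptive tour of length at most $\alpha_kC'_k$, where $\alpha_k<28/9$.*

**Theorem 2.2:** *Every instance with $k\le n$ satisfies $\Lambda\le C'_k\le C_k\le\alpha_k\Lambda$.*

### 2.1. Overview of the algorithm

We regard a move with $q$ pegs on board as a flow of $2q/k-1$. A full vehicle then sends one unit forward, and an empty vehicle sends one unit backward. This explains the flow constraints of (1).

The algorithm chooses a spanning tree $T$ in the support of $x$ and completes it to a closed walk, as Christofides does [9]. It cuts the walk wherever the shifted excess is divisible by $k$, and reconnects the pieces by full and empty trips. This last stage is a flow version of the construction of He and Zhang [12].

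The gain comes from the choice of $T$. We draw it at random, using each edge $e$ with probability at most $x_e$, and put the flow $f_e/(4x_e)$ on each chosen edge. The expectation of this flow is subtracted from $f$. What is left is a random imbalance of mean zero, which we route electrically. At least three quarters of $f$ is still in place, so much of the imbalance only raises or lowers a flow that is already paid for.

### 2.2. The algorithm

1. Find an optimal solution $(x,f)$ of (1). Let $G$ be the graph on $V$ formed by the edges with $x_e>0$. On these edges put $\rho_e=f_e/x_e\in[-1,1]$.

2. Give each edge of $G$ the weight $w_e=1$. The *random tree* is a spanning tree of $G$ drawn with probability proportional to the product of its weights. Let $\mu_e$ be the probability that it contains $e$. While some edge has $\mu_e>x_e$, multiply the weight of one such edge by $1-\frac1{2N}$.

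3. Regard $G$ as an electrical network with conductances $c_e=x_e/\ell_e$. Let $P^e$ be the unit electrical flow with $\partial P^e=\chi_e$. For a spanning tree $T$ of $G$ with edge indicators $X_e$, define flows on $G$ by
$$\xi=\sum_{e\in G}(X_e-\mu_e)\rho_eP^e,\qquad g_e=\frac{\rho_eX_e}{4},\qquad h_e=\rho_e\Bigl(x_e-\frac{\mu_e}{4}\Bigr)-\frac{\xi_e}{4},\tag{2}$$
and put
$$\Psi(T)=\Bigl(\kappa+\frac1{32}\Bigr)\ell(T)+\frac5{12}\Lambda+\frac35\sum_{e\in G}\frac{\ell_eh_e^2}{x_e}.\tag{3}$$
Find a tree $T$ for which $\Psi(T)$ is at most the expectation $\mathbb E\Psi$ over the random tree.

4. Let $J$ be a minimum-length perfect matching on the odd-degree vertices of $T$, and let $H$ be an Euler tour of $T+J$. Insert steps of length zero into $H$ so that every peg and slot can be assigned a position of its own.
   - Write the positions as $v_1,\dots,v_m$, with indices modulo $m$. Put $b_i=1$, $-1$ or $0$ according as position $i$ has a peg, a slot or neither.
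   - *Step $i$* goes from $v_i$ to $v_{i+1}$. Denote its length by $\ell_i$, and put $\chi_i=\mathbf 1_{v_i}-\mathbf 1_{v_{i+1}}$.

5. For each $\theta\in\{0,\dots,k-1\}$ do the following.

   (a) Put $q_i=(\theta+b_1+\dots+b_i)\bmod k$. Call step $i$ a *cut step* if $q_i=0$. If there is none, take $H$ as the route and go to (e).

   (b) Delete the cut steps, so that $H$ falls into *pieces*. Discard each piece that is a single position with $b_i=0$. Every other piece has two *ends*, at its first and last positions, which may coincide. The *sign* of an end at position $i$ is $b_i$. Let $s(v)$ be the sum of the signs of the ends at site $v$.

   (c) Find $\sigma_i\in\{-1,1\}$ for the cut steps and $y\in\mathbb Z^E$ that minimize $\|y\|$ subject to
$$\sum_{i\text{ cut}}\sigma_i\chi_i+2\,\partial y=s.\tag{4}$$

   (d) Form a route from the pieces, the cut steps and $2|y_e|$ copies of each edge $e$, as in Lemma 2.3.

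   (e) Start the route, with an empty vehicle, at a point where its load is least.

6. Output the shortest of these $k$ tours.

### 2.3. Analysis: a weaker bound

We first analyze Steps 4–6 for an arbitrary tree $T$. The next proof combines the reversal of loads from [12] with the alternating Euler tour and the choice of starting point from [8].

**Lemma 2.3:** *From any solution of (4) with $\sigma_i\in\{-1,1\}$ and integral $y$, one can construct a non-preemptive tour of length at most $\ell(H)+2\|y\|$. If there is no cut step, $H$ itself gives a non-preemptive tour.*

*Proof:* It suffices to find a closed route that serves each peg and slot once, with consistent loads in $[0,k]$. We can then subtract the least load from all loads and start where it is attained. If there is no cut step, $H$ with the loads $q_i$ is such a route.

Otherwise, consider a piece with at least two positions. Its first and last positions change the residue from or to zero, so both ends have sign $\pm1$. Enter the piece empty if it begins with a peg, and full if it begins with a slot. The load on each inner step $i$ is then $q_i$. The vehicle leaves full if the piece finishes with a peg, and empty if it finishes with a slot. A retained piece with one position occurs only for $k=1$, and it behaves in the same way.

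A piece can also be served backward, with each load $q$ replaced by $k-q$. In either direction the following rule holds.

> The vehicle enters a positive end empty and a negative end full. It leaves a positive end full and a negative end empty.

A *link* from $u$ to $v$ is an edge on which nothing is served, with a negative end at $u$ and a positive end at $v$. It too can be traversed in either direction under this rule. Make each cut step $i$ a link, pointing forward if $\sigma_i=1$ and backward otherwise. Add $2|y_e|$ links along each edge $e$, pointing in the direction of $y_e$.

Consider the multigraph on $V$ whose edges are the pieces and the links. By (4), every site has equally many positive and negative ends. The pieces and cut steps form a closed walk, so they lie in one component. Discard the other components.

At each site, pair the positive ends with the negative ends. This splits the edges into closed trails. If two different trails pass through one site, take a pair from each there and exchange their negative ends. The two trails become one. By connectivity we can repeat this until a single trail remains. Paired ends have opposite signs, so the rule gives consistent loads along this trail. □

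#### 2.3.1. Bounding the linear program

We use one arc per compartment of the vehicle, as in [8]. Storage points outside $V$ are removed by a splitting-off argument of the kind studied in [3], which we give in full.

**Lemma 2.4:** $\Lambda\le C'_k$.

*Proof:* Take any preemptive tour, of length $C$. Replace each move between distinct locations, made with load $q$, by $q$ forward arcs and $k-q$ backward arcs. The resulting digraph has length $kC$. Outdegree minus indegree is $2b(v)$ at a site $v$, and zero at any other vertex. Let $\deg(X)$ count the arcs with exactly one end in $X$. Since the tour is a closed walk, $\deg(X)$ is even and at least $2k$ for every nonempty proper vertex set $X$.

Let $t\notin V$ be a vertex, and let $W$ be the set of all other vertices. We remove the arcs at $t$ in pairs, keeping $\deg(X)\ge2k$ for all $\emptyset\neq X\subsetneq W$. Call such a set *tight* if $\deg(X)=2k$.

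Fix an arc $(u,t)$. Any two tight sets $X,Y$ containing $u$ are nested. Otherwise, since this arc joins $X\cap Y$ to the complement of $X\cup Y$, we would have
$$4k=\deg(X)+\deg(Y)\ge\deg(X\setminus Y)+\deg(Y\setminus X)+2\ge4k+2 .$$
Let $X$ be the largest tight set containing $u$, or the empty set if there is none.

Some arc $(t,u')$ has $u'\notin X$. This is clear if $X$ is empty. If $X$ is nonempty and no such arc exists, then more than half of the arcs at $t$ have their other end in $X$. Hence $\deg(W\setminus X)=\deg(X\cup\{t\})<2k$, a contradiction.

Replace $(u,t)$ and $(t,u')$ by $(u,u')$, or delete them if $u=u'$. Among subsets of $W$, only those containing both $u$ and $u'$ lose degree, and they lose 2. None of them is tight, so by parity the bound $2k$ is kept. Parities and differences of outdegree and indegree do not change, and the length does not increase.

Repeating this, we isolate and delete every vertex outside $V$. Let $kx_e$ be the number of remaining arcs along $e$, and let $kf_e$ be their net number in the direction of $e$. Then $(x,f)$ is feasible for (1) and costs at most $C$. □

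#### 2.3.2. Bounding the matching $J$

**Lemma 2.5 (Wolsey [19]):** *If $x\ge0$ and $x(\delta(S))\ge2$ for all $\emptyset\ne S\subsetneq V$, then every set of sites of even size has a perfect matching of length at most $\frac12\sum_e\ell_ex_e$. In particular, $\ell(J)\le\Lambda/2$.*

The reason is that $x/2$ satisfies the odd-cut constraints for joins of Edmonds and Johnson [10], and a join can be shortcut to a matching.

#### 2.3.3. Bounding the flow $y$

**Lemma 2.6:** *Step 5(c) is feasible and can be solved in polynomial time. Let $g$ and $h$ be any flows with $\partial g+\partial h=d$, where $g$ is supported on $T$ and $|g_e|\le1$. Then the output tour has length at most*
$$\kappa\,\ell(H)+\frac12\sum_{e\in T}\ell_eg_e^2+\|h\|.$$

*Proof:* Fix $\theta$, and suppose that there is a cut step. Substituting $\sigma_i=2\tau_i-1$ turns (4) into
$$\sum_{i\text{ cut}}\tau_i\chi_i+\partial y=\frac12\Bigl(s+\sum_{i\text{ cut}}\chi_i\Bigr).$$
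At each position, the number of ends of pieces and the number of adjacent cut steps have the same parity. The right side is therefore integral. With $0\le\tau_i\le1$ and real $y$, this is a minimum-cost flow problem with integral demands and capacities. If it is feasible, an integral optimum can be found in polynomial time. So it suffices to exhibit a fractional solution of (4) with $|\sigma_i|\le1$.

Put $\lambda_i=2q_i/k-1$ on uncut steps and $\lambda_i=0$ on cut steps. Let $s_i$ be the sum of the signs of the ends at position $i$. We claim that
$$s_i+\lambda_i-\lambda_{i-1}=2b_i/k .$$
There are four cases.

1. Neither step $i-1$ nor step $i$ is cut. Then $s_i=0$ and $q_i-q_{i-1}=b_i$.
2. Only step $i-1$ is cut. Then $s_i=b_i$ and $\lambda_i=2b_i/k-b_i$.
3. Only step $i$ is cut. Then $s_i=b_i$ and $\lambda_{i-1}=b_i-2b_i/k$.
4. Both are cut. Then $s_i=2b_i$, and either $b_i=0$ or $k=1$.

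Summing over the positions at each site gives $s+\sum_i\lambda_i\chi_i=d$.

If step $i$ traverses the tree copy of an edge $e$, put $\gamma_i=\pm g_e$, with the sign chosen so that $\gamma_i\chi_i=g_e\chi_e$. Put $\gamma_i=0$ on all other steps. Then
$$s=\sum_{i\text{ cut}}\gamma_i\chi_i+\sum_{i\text{ uncut}}(\gamma_i-\lambda_i)\chi_i+\partial h .$$
Take $\sigma_i=\gamma_i$ on the cut steps. Let $2y$ be the sum of $h$ and the flow that sends $\gamma_i-\lambda_i$ along each uncut step $i$. This is a fractional solution of (4). Since $g=0$, $h=f$ is always an admissible choice, Step 5(c) is feasible.

By Lemma 2.3, the tour for $\theta$ has length at most
$$\ell(H)+\|h\|+\sum_{i\text{ uncut}}\ell_i|\gamma_i-\lambda_i|.\tag{5}$$
This bound also holds when there is no cut step.

Now average over $\theta$. Each $q_i$ takes every value in $\{0,\dots,k-1\}$ once, while $\gamma_i$ stays fixed. Put $\beta=1-1/k$. The intervals of length $2/k$ centered at $2q/k-1$, for $1\le q\le k-1$, tile $[-\beta,\beta]$. By convexity,
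$$\frac1k\sum_{q=1}^{k-1}\Bigl|\gamma_i-\Bigl(\frac{2q}k-1\Bigr)\Bigr|\le\frac12\int_{-\beta}^{\beta}|\gamma_i-t|\,dt\le\frac{\beta^2+\gamma_i^2}{2}.$$
The last inequality is an equality if $|\gamma_i|\le\beta$; otherwise its left side is $\beta|\gamma_i|$. Since $\kappa=1+\beta^2/2$, the average of (5) is at most the stated bound. □

#### 2.3.4. Recovering the ratio 13/4

Tutte [18] and Nash-Williams [16] proved that a multigraph has $j$ edge-disjoint spanning trees if every partition of its vertices into $p$ parts is crossed by at least $j(p-1)$ edges. Under $x$, a partition into $p\ge2$ parts is crossed by weight at least $p$, and $(1-1/N)p\ge p-1$. Applying the theorem to an integral multiple of $(1-1/N)x$, we obtain a convex combination $z$ of spanning trees of $G$ with
$$z\le(1-1/N)\,x.\tag{6}$$

In particular, a minimum spanning tree has length at most $\Lambda$. For that tree, Lemmas 2.5 and 2.6 with $g=0$ and $h=f$ give a tour of length at most $(\frac32\kappa+1)\Lambda\le\frac{13}4\Lambda$. This is the ratio of He and Zhang.

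## 3. A better analysis

The bound above puts no flow on the tree. We now use the tree of Step 3 and the flows (2). Since $\partial P^e=\chi_e$,
$$\partial g+\partial h=\sum_{e\in G}\rho_e\Bigl(\frac{X_e}4+x_e-\frac{\mu_e}4-\frac{X_e-\mu_e}4\Bigr)\chi_e=\partial f=d .$$
Also $|g_e|\le1/4$, and the inequality of arithmetic and geometric means gives
$$|h_e|\le\frac5{12}x_e+\frac35\cdot\frac{h_e^2}{x_e}.$$
By Lemmas 2.5 and 2.6, the output tour therefore has length at most
$$\Psi(T)+\kappa\,\ell(J)\le\mathbb E\Psi+\frac\kappa2\Lambda.\tag{7}$$
It remains to bound $\mathbb E\Psi$ and the running time.

### 3.1. The random tree

The first part of the next lemma adapts the weight-fitting argument of [2].

**Lemma 3.1:** *Step 2 runs in polynomial time, and it ends with $\mu\le x$. For all real coefficients $a_e$, the random tree satisfies*
$$\operatorname{Var}\Bigl(\sum_ea_eX_e\Bigr)\le\sum_e\mu_ea_e^2 .$$

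*Proof:* Put $\eta=1/(2N)$. At any moment of Step 2, let $Z$ be the total weight of all spanning trees, let $n_e$ be the number of updates of $e$ so far, and put $A=\sum_en_ex_e$. An update of $e$ multiplies $Z$ by $1-\eta\mu_e\le\exp(-\eta x_e)$. Hence
$$Z\le N^N\exp(-\eta A).$$
By (6), the edges of some spanning tree have received at most $(1-2\eta)A$ updates in total. Since $\ln(1-\eta)\ge-\eta/(1-\eta)$ and $1-2\eta\le(1-\eta)^2$, this tree alone gives
$$Z\ge\exp(-\eta(1-\eta)A).$$
The two bounds imply $A\le4N^3\ln N$.

All weights are at most 1. So when $e$ is about to be updated,
$$x_e<\mu_e\le N^N\exp(-\eta n_e)/Z\le N^N\exp(\eta A-\eta n_e).$$
Thus $n_e\le A+2N(N\ln N+\ln(1/x_e))$, which is polynomial in the encoding length of $x$. The weights are then rationals of polynomial size, and the matrix-tree theorem computes each $\mu_e$ exactly. The stopping rule gives $\mu\le x$.

For the variance we use the transfer-current theorem [6], [15, Chapter 4]. It provides a symmetric positive semidefinite matrix $Y$ such that
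$$\Pr[e\in T]=Y_{ee},\qquad \Pr[e,e'\in T]=Y_{ee}Y_{e'e'}-Y_{ee'}^2\quad(e\ne e').$$
The covariance matrix of the indicators is thus $\operatorname{diag}(\mu)$ minus the entrywise square of $Y$. That square is positive semidefinite by the Schur product theorem. □

### 3.2. Bounding the effective resistances

We use three standard facts about a connected network with conductances $c_e$, Laplacian $L$ and effective resistances $r$ (see [15]). We write $r_e$ for the effective resistance between the ends of $e$.

- We have $r(u,v)=(\mathbf 1_u-\mathbf 1_v)^{\mathsf T}L^+(\mathbf 1_u-\mathbf 1_v)$, where $L^+$ is the pseudoinverse.
- The energy $\sum_{e'}(P^e_{e'})^2/c_{e'}$ of the unit electrical flow $P^e$ equals $r_e$.
- Let $\Gamma$ be the total conductance at a vertex $v$. Delete $v$, and add conductance $c_{vu}c_{vu'}/\Gamma$ between every two distinct neighbors $u,u'$. This *star-mesh transformation* leaves a connected network with the same effective resistances among the remaining vertices.

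**Lemma 3.2:** *Consider a connected network, and let $F$ be any spanning tree on its vertex set, not necessarily made of edges of the network. Then*
$$\sum_ec_er_e^2\le2\sum_{uv\in F}r(u,v).$$

*Proof:* We use induction on the number of vertices. With one vertex both sides vanish. Otherwise let $v$ be a leaf of $F$, and remove it by the star-mesh transformation. It suffices to show that the left side decreases by at most $2r(v,u)$ for every $u\ne v$, since we may then take $u$ to be the neighbor of $v$ in $F$.

Put $p_u=(L^+)^{1/2}\mathbf 1_u$, so that $r(u,u')=|p_u-p_{u'}|^2$. For $u\neq v$ put $\pi_u=c_{vu}/\Gamma$; these numbers sum to 1. Let $\bar p=\sum_{u\ne v}\pi_up_u$ and $a_u=p_u-\bar p$. Since $\mathbf 1_v-\sum_u\pi_u\mathbf 1_u=L\mathbf 1_v/\Gamma$, we have
$$p_v-\bar p=L^{1/2}\mathbf 1_v/\Gamma .$$
This vector has squared length $L_{vv}/\Gamma^2=1/\Gamma$. For $u,u'\ne v$, its inner product with $p_u-p_{u'}$ is $\mathbf 1_v^{\mathsf T}(\mathbf 1_u-\mathbf 1_{u'})/\Gamma=0$. It is therefore orthogonal to each $a_u$ with $u\ne v$, and
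$$r(v,u)=\frac1\Gamma+|a_u|^2.\tag{8}$$

Put $M_2=\sum_u\pi_u|a_u|^2$ and $M_4=\sum_u\pi_u|a_u|^4$. By (8), the deleted edges contributed
$$\Gamma\sum_u\pi_u\Bigl(\frac1\Gamma+|a_u|^2\Bigr)^2=\frac1\Gamma+2M_2+\Gamma M_4$$
to the left side. The added conductances contribute
$$\frac\Gamma2\sum_{u,u'}\pi_u\pi_{u'}|a_u-a_{u'}|^4=\Gamma\Bigl(M_4+M_2^2+2\sum_{u,u'}\pi_u\pi_{u'}\langle a_u,a_{u'}\rangle^2\Bigr),$$
where the sums run over ordered pairs. To see this, expand $(|a_u|^2+|a_{u'}|^2-2\langle a_u,a_{u'}\rangle)^2$. The terms linear in the inner product sum to zero, because $\sum_u\pi_ua_u=0$.

All other contributions are unchanged. The decrease is thus at most
$$\frac1\Gamma+2M_2-\Gamma M_2^2=\frac{2-(1-\Gamma M_2)^2}{\Gamma}\le\frac2\Gamma,$$
and by (8) this is at most $2r(v,u)$ for every $u\ne v$. □

**Lemma 3.3:** *In the network of Step 3, $\sum_{e\in G}x_er_e\le2\Lambda$.*

*Proof:* Call this sum $Q$. Average Lemma 3.2 over the trees that make up the vector $z$ of (6). This gives $\sum_ec_er_e^2\le2\sum_ez_er_e\le2Q$. Since $c_e=x_e/\ell_e$, the Cauchy–Schwarz inequality yields
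$$Q^2\le\Bigl(\sum_e\ell_ex_e\Bigr)\Bigl(\sum_ec_er_e^2\Bigr)\le2\Lambda Q.\qquad\square$$

### 3.3. Proof of Theorems 2.1 and 2.2

All sums below run over the edges of $G$. Apply Lemma 3.1 to each coordinate of $\xi$, which has mean zero. Together with Lemma 3.3 this gives
$$\mathbb E\sum_{e'}\frac{\ell_{e'}\xi_{e'}^2}{x_{e'}}\le\sum_{e'}\frac1{c_{e'}}\sum_e\mu_e\rho_e^2(P^e_{e'})^2=\sum_e\mu_e\rho_e^2r_e\le\sum_ex_er_e\le2\Lambda .$$

Put $t_e=\mu_e/x_e\in[0,1]$. By (2),
$$\mathbb E\,h_e^2=\rho_e^2x_e^2\Bigl(1-\frac{t_e}4\Bigr)^2+\frac1{16}\mathbb E\,\xi_e^2 .$$
Substituting into (3) and using $\rho_e^2\le1$, we get
$$\mathbb E\Psi\le\sum_e\ell_ex_e\Bigl[\Bigl(\kappa+\frac1{32}\Bigr)t_e+\frac35\Bigl(1-\frac{t_e}4\Bigr)^2\Bigr]+\frac5{12}\Lambda+\frac3{40}\Lambda .$$
On $[0,1]$ the bracket has derivative at least $\kappa-3/10>0$, so it is largest at $t_e=1$. Hence
$$\mathbb E\Psi\le\Bigl(\kappa+\frac1{32}+\frac{27}{80}+\frac5{12}+\frac3{40}\Bigr)\Lambda=\Bigl(\kappa+\frac{413}{480}\Bigr)\Lambda .$$
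By (7), the output tour has length at most
$$\Bigl(\frac32\kappa+\frac{413}{480}\Bigr)\Lambda=\Bigl(\frac{1493}{480}-\frac3{2k}+\frac3{4k^2}\Bigr)\Lambda\le\alpha_k\Lambda,$$
since $1493/480<28/9$. The tour is non-preemptive by Lemma 2.3, and $\Lambda\le C'_k\le C_k$ by Lemma 2.4. This proves the inequalities in both theorems.

Finally we check the running time. The cut constraints of (1) are separated by a minimum cut computation, so the ellipsoid method finds a rational optimum of polynomial size in polynomial time. Lemma 3.1 covers Step 2.

In Step 3, the flows $P^e$ are solutions of rational linear systems, so $\Psi$ is an explicit polynomial of degree at most two in the indicators $X_e$. The probability that the random tree contains one given set of edges and avoids another can be computed exactly, by applying the matrix-tree theorem after contraction and deletion. We can therefore compute the conditional expectation of $\Psi$ under any partial assignment of positive probability. Fix the indicators one at a time, each time taking a value of positive conditional probability that does not increase this expectation. The result is a spanning tree with $\Psi(T)\le\mathbb E\Psi$.

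Steps 4–6 need one perfect matching and at most $k\le n$ minimum-cost flows. The walk $H$ has $O(n)$ positions, so each flow problem has total demand $O(n)$. An optimal $y$ is acyclic, and hence the multigraphs of Lemma 2.3 have polynomial size. The whole algorithm is thus deterministic and runs in polynomial time. □
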